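\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\llangle}{\langle\hspace{-2.5pt}\langle}
\newcommand{\rrangle}{\rangle\hspace{-2.5pt}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The number of generic templates in max filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A max filter bank describes an orbit of a compact group $G\leq\operatorname{O}(d)$ by its best correlations with a list of templates.
For every finite $G$, we determine the least $n$ such that almost every list of $n$ templates separates all orbits.
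The answer is $2d$ minus the dimension of the subspace fixed by the stabilizer of a Weyl chamber of the reflection subgroup of $G$.
The only exceptions are real phase retrieval and the nontrivial planar rotation groups, where the answer is $2d-1$.
We also treat every infinite compact $G$ whose nonidentity elements satisfy $\rank(g-I)\geq50\dim G$.
There the answer is twice the dimension of the orbit space minus the dimension of the fixed subspace, except for complex and quaternionic phase retrieval.
\end{abstract}

\section{Introduction}

Data often comes with symmetries that carry no information, such as the order in which the points of a cloud are listed or the orientation of an image.
Before learning from such data, one would like to pass to features that forget the symmetry and nothing else, and one would like to use few of them.
For symmetries given by orthogonal matrices, Cahill, Iverson, Mixon and Packer~\cite{CIMP} proposed the following features:

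\begin{definition}
Let $G\leq\operatorname{O}(d)$ be compact.
\begin{itemize}
\item[(a)]
The \textbf{max filtering map} is $\llangle G\cdot t,G\cdot x\rrangle:=\max_{g\in G}\langle t,gx\rangle$.
\item[(b)]
The \textbf{max filter bank} with \textbf{templates} $t_1,\ldots,t_n\in\R^d$ is the map $\R^d/G\to\R^n$ that sends $G\cdot x$ to $\{\llangle G\cdot t_i,G\cdot x\rrangle\}_{i=1}^n$.
\end{itemize}
\end{definition}

The standard way to obtain an injective bank is to draw the templates at random.
When $G$ is finite, every injective bank is also bilipschitz~\cite{BT}.
This raises the question of how many templates to draw.

\begin{definition}
The \textbf{generic template number} $\nu(G)$ is the least $n$ such that the max filter bank is injective for Lebesgue almost every $(t_1,\ldots,t_n)\in(\R^d)^n$.
\end{definition}

Thus, $n$ independent Gaussian templates separate all orbits with probability one exactly when $n\geq\nu(G)$.

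\begin{proposition}[Corollary~13 in~\cite{CIMP}, Theorem~5 in~\cite{MQ}]
\label{prop.2d}
Every compact $G\leq\operatorname{O}(d)$ satisfies $\nu(G)\leq2d$.
\end{proposition}

This comes from a dimension count of the type used in~\cite{DG}.
See~\cite{BT,Q} for related bounds that take account of fixed vectors or of the dimension of the orbits.
Lower bounds have been available only in special cases.
The analysis of finite reflection groups by Mixon and Packer~\cite{MP} gives $\nu(G)=d$ for these groups.
For $G=\{\pm I\}$, max filtering is real phase retrieval, and $\nu(G)=2d-1$ by~\cite{BCE}.
Mixon and Qaddura~\cite{MQ} point to these two examples and leave the refinement of Proposition~\ref{prop.2d} open.

In this paper, we compute $\nu(G)$ for every finite group.
The reflections in $G$ cut $\R^d$ into Weyl chambers, and if $\Gamma\leq G$ is the stabilizer of one chamber, then apart from two explicit families,
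\[
\nu(G)=2d-\dim\Fix(\Gamma).
\]
In particular, $d$ generic templates separate the orbits of a finite group if and only if it is generated by reflections.
This is a max filtering counterpart of the Chevalley--Shephard--Todd theorem; see~\cite{Dufresne} for a result in this spirit on separating polynomials.
At the other extreme, the formula identifies all finite groups for which Proposition~\ref{prop.2d} is sharp.

We also compute $\nu(G)$ for every infinite compact group whose nonidentity elements each move at least $50\dim G$ dimensions.
This hypothesis covers rotations of signals with large bandwidth, and it holds for every compact matrix group acting on sufficiently many channels.
In this range, the dimension count is exact except for complex and quaternionic phase retrieval, which need fewer templates than it predicts.

Section~\ref{sec.background} collects background.
Section~\ref{sec.main} states the results and reduces the lower bounds to linear algebra, and Sections~\ref{sec.finite} and~\ref{sec.infinite} complete the proofs for finite and infinite groups, respectively.

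\section{Background on chambers and peaks}
\label{sec.background}

We write $\Fix(H)$ for the subspace of vectors fixed by every member of $H$.
Given a compact group $G\leq\operatorname{O}(d)$, we denote its dimension by $m$, its identity component by $G^\circ$, and its Lie algebra of skew-symmetric matrices by $\g$.
See~\cite{BtD} for the basic Lie theory that we use.

Compact matrix groups are algebraic, and so the sets below are semialgebraic.
We use the following standard facts~\cite{BCR}.
Closures and semialgebraic images do not increase dimension.
A family of sets of dimension at most $a$ over a base of dimension $b$ has dimension at most $a+b$.
A family of nonempty sets has a semialgebraic selection, which is smooth off a set of lower dimension.
Finally, a closed set of codimension at least $2$ does not disconnect $\R^d$.

Suppose $G$ is finite, and let $W$ be the normal subgroup generated by its reflections.
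Fix an open Weyl chamber $C$ of $W$, with $C=\R^d$ if $W$ is trivial.
The \textbf{chamber stabilizer} is
\[
\Gamma:=\{g\in G:gC=C\}.
\]
The group $W$ acts simply transitively on its chambers, and each $W$-orbit meets $\overline C$ exactly once~\cite{Kane}.
Hence $G=W\Gamma$, the group $\Gamma$ contains no reflection, and $\Gamma$ is trivial exactly when $G=W$.
Averaging over $\Gamma$ shows that $C$ contains a point of $\Fix(\Gamma)$.
Since $\Gamma$ permutes the fundamental system of $C$, the dimension of $\Fix(\Gamma)$ is $\dim\Fix(G)$ plus the number of $\Gamma$-orbits of nodes in the Coxeter diagram of $W$.
When $G$ is infinite, we simply put $\Gamma:=G$ and $C:=\R^d$.
In both cases, we write
\[
h_x(t):=\max_{g\in\Gamma}\langle t,gx\rangle.
\]

Suppose $x$ has trivial stabilizer in $\Gamma$.
A \textbf{peak} of $t$ on $\Gamma\cdot x$ is a point $p$ of this orbit with $\langle t,p\rangle=h_x(t)$.
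At a peak, we have $t\perp\g p$, and the Hessian $(A,B)\mapsto\langle t,ABp\rangle$ on $\g$ is symmetric and negative semidefinite.
The peak is \textbf{nondegenerate} if the Hessian is definite, which is automatic for finite groups.

Nondegenerate peaks are stable in the following sense.
Suppose the peaks of $t_0$ on $\Gamma\cdot x_0$ are $g_1x_0,\ldots,g_jx_0$, and all are nondegenerate.
For $(x,t)$ near $(x_0,t_0)$, the implicit function theorem gives a unique critical point $g_i(x,t)$ of $g\mapsto\langle t,gx\rangle$ near each $g_i$.
It is a nondegenerate local maximum that depends smoothly on $(x,t)$, and by compactness, every peak is among the points $g_i(x,t)x$.
We call $b_i(x,t):=\langle t,g_i(x,t)x\rangle$ a \textbf{branch}.
Its gradients in $x$ and $t$ are $g_i(x,t)^{-1}t$ and $g_i(x,t)x$, respectively.

Let $U_x$ be the set of $t$ for which $x$ is the only peak and is nondegenerate.
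This set is convex, contains $x$, and is relatively open in $(\g x)^\perp$.
Put
\[
L(x,y):=\g x+\g y+\R(x-y).
\]
Now fix $z\in C$ with trivial stabilizer.
For $s\in\Gamma\setminus\{I\}$, the \textbf{wall} $F_s$ is the set of $t$ whose peaks on $\Gamma\cdot z$ are exactly $z$ and $sz$, both nondegenerate.
By stability, $F_s$ is relatively open in $L(z,sz)^\perp$.
We have $F_{s^{-1}}=s^{-1}F_s$, and every nonempty wall meets $C$, since walls are invariant under translation by $\Fix(\Gamma)$.
Let $S$ be the set of $s$ for which $F_s$ is nonempty.

For finite $\Gamma$, the nonempty walls are the open facets of the Voronoi cell $U_z$, and the next lemma is the classical fact that the side pairings of a Dirichlet domain generate the group.
In general, it rests on a description of the cut locus of the kind found in~\cite{IT}, which has a short proof in our setting.

\begin{lemma}
\label{lem.walls}
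The group $\Gamma$ is generated by $\Gamma^\circ$ and $S$.
\end{lemma}

\begin{proof}
Let $X$ be the set of $t$ that have at least three peaks on $\Gamma\cdot z$, or two peaks of which at least one is degenerate.
We claim that $\dim X\leq d-2$.
Otherwise, $X$ contains a smooth hypersurface $\Sigma$ along which the peaks in question can be chosen smoothly.
If $p(t)$ and $q(t)$ are two of them, then their derivatives are tangent to the orbit, hence orthogonal to $t$.
Differentiating $\langle t,p(t)-q(t)\rangle=0$ therefore shows that $p-q$ is normal to $\Sigma$.
This excludes three peaks, since a line meets a sphere at most twice.
Suppose instead that $A\neq0$ is in the kernel of the Hessian at $p(t_0)$.
Differentiating $\langle t,Ap(t)\rangle=0$ at $t_0$ shows that $Ap$ is also normal to $\Sigma$.
But $Ap$ is nonzero and orthogonal to $p$, whereas $\langle p-q,p\rangle>0$.
This proves the claim.

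Let $H$ be the subgroup generated by $\Gamma^\circ$ and $S$.
For $t\notin\overline X$, all $g$ for which $gz$ is a peak lie in one left coset of $H$.
This coset is a locally constant function on the connected set $\R^d\setminus\overline X$.
It equals $gH$ when $t$ is close to $gz$, and so $H=\Gamma$.
\end{proof}

\section{Main results and key reductions}
\label{sec.main}

Our first result covers all finite groups.

\begin{theorem}
\label{thm.finite}
Let $G\leq\operatorname{O}(d)$ be finite with chamber stabilizer $\Gamma$.
\begin{itemize}
\item[(a)]
If $d\geq2$ and $G=\{\pm I\}$, or if $G$ is a nontrivial subgroup of $\operatorname{SO}(2)$, then $\nu(G)=2d-1$.
\item[(b)]
In every other case, $\nu(G)=2d-\dim\Fix(\Gamma)$.
\end{itemize}
\end{theorem}

In particular, a finite group needs all $2d$ generic templates exactly when it has no reflection, has no nonzero fixed vector, and does not appear in~(a).

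For the second result, we call $G$ a \textbf{scalar group} if $\R^d$ can be isometrically identified with $\F^M$, where $\F\in\{\mathbb{C},\mathbb{H}\}$ and $M\geq2$, so that $G$ consists of the left multiplications by unit scalars.
In this case, $\dim_\R\F=m+1$.

\begin{theorem}
\label{thm.infinite}
Let $G\leq\operatorname{O}(d)$ be compact of dimension $m\geq1$.
\begin{itemize}
\item[(a)]
If $G$ is a scalar group, then $\nu(G)=2(d-m)-(m+1)$.
This equals $4M-4$ for $\mathbb{C}^M$ and $8M-10$ for $\mathbb{H}^M$.
\item[(b)]
If $G$ is not a scalar group and $\rank(g-I)\geq50m$ for every $g\in G\setminus\{I\}$, then
\[
\nu(G)=2(d-m)-\dim\Fix(G).
\]
\end{itemize}
\end{theorem}

The upper bound $4M-4$ is due to Conca, Edidin, Hering and Vinzant~\cite{CEHV}.
The matching lower bound says that $4M-5$ Gaussian vectors fail with positive probability, as Vinzant conjectured.
We understand that this case was settled in a 2026 note of Z.~Li, and we claim no priority for it.
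Table~\ref{table.examples} lists other instances of the two theorems.

\begin{table}[ht]
\caption{\label{table.examples}Generic template numbers for some common symmetries}
\begin{center}
\begin{tabular}{|ll|}\hline
objects & $\nu(G)$\\ \hline\hline
signals of length $d\geq3$ up to cyclic shift & $2d-1$\\ \hline
multisets of $d\geq3$ real numbers up to a global sign & $\lceil3d/2\rceil$\\ \hline
clouds of $N\geq2$ unlabeled points in $\R^k$, $k\geq2$ & $(2N-1)k$\\ \hline
weighted graphs on $N\geq4$ unlabeled vertices & $N(N-1)-1$\\ \hline
vectors in $\mathbb{C}^M$ up to $q$th roots of unity, $M\geq2$, $q\geq3$ & $4M$\\ \hline
real signals on the circle of bandwidth $B\geq50$ up to rotation & $4B-1$\\ \hline
$N\geq75$ labeled points in $\R^3$ up to $\operatorname{SO}(3)$ & $6N-6$\\ \hline
\end{tabular}
\end{center}
\end{table}

These results have two limitations.
First, we have not optimized the constant $50$, and we leave the remaining infinite groups open.
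Some hypothesis is needed, since $\operatorname{SO}(2)$ acting on the plane needs only one template.

Second, carefully designed templates can do better than generic ones, as Vinzant~\cite{Vinzant} showed for phase retrieval in $\mathbb{C}^4$.
For a finite example, let $G$ be generated by $\operatorname{diag}(1,-1,-1)$, so that $\nu(G)=5$.
Take unit vectors $u_1,u_2,u_3\in\R^2$ with sum zero.
The templates $(1,u_i)$ send $(a,w)$ to the three numbers $a+|\langle u_i,w\rangle|$.
The sum of the two smallest minus the largest is $a$, and the remaining data determines $\pm w$.

We now begin the proofs.
\textbf{From here on, $G$ satisfies the hypotheses of one of the four statements above.}
The first step is to replace $G$ by $\Gamma$.

\begin{lemma}
\label{lem.upper}
For $x,t\in\overline C$, we have $\llangle G\cdot t,G\cdot x\rrangle=h_x(t)$ and $(G\cdot x)\cap\overline C=\Gamma\cdot x$.
Moreover,
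\[
\nu(G)\leq2(d-m)-\dim\Fix(\Gamma),
\]
and if $G$ is a scalar group, then $\nu(G)\leq2(d-m)-(m+1)$.
\end{lemma}

\begin{proof}
The first sentence needs proof only for finite $G$.
Mixon and Packer~\cite{MP} show that $\max_{w\in W}\langle t,wp\rangle=\langle t,p\rangle$ for all $p,t\in\overline C$.
Both claims follow, since $G=W\Gamma$, $\Gamma\overline C=\overline C$, and each $W$-orbit meets $\overline C$ once.

It therefore suffices to bound $\nu(\Gamma)$, for which we follow the dimension count in~\cite{CIMP,MQ}.
The convex function $h_x$ is differentiable almost everywhere, with gradient in $\Gamma\cdot x$.
Hence, when $x$ and $y$ lie in different orbits, the set $Z(x,y):=\{t:h_x(t)=h_y(t)\}$ has empty interior, and so dimension at most $d-1$.
Suppose that every such set arises from a semialgebraic family of pairs of dimension $e$.
Then the noninjective $n$-tuples of templates form a set of dimension at most $e+n(d-1)$, and so $\nu(\Gamma)\leq e+1$.

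Points with trivial stabilizer are generic.
This is clear for finite and scalar groups, and under the rank hypothesis, the remaining points form a set of dimension at most $d-50m+m$.
For such a point $z$, the subspace $N:=(\g z)^\perp$ has dimension $d-m$, contains $\Fix(\Gamma)$, and meets every orbit (at a maximizer of $\langle z,\cdot\rangle$).
The set $Z(x,y)$ is unchanged if we scale both points by the same positive number or add the same fixed vector to both.
We may thus take $(x,y)$ to be a unit vector in $N\times(N\cap\Fix(\Gamma)^\perp)$, which gives the first bound.

For a scalar group, view the members of $\F^M$ as rows, so that $h_x(t)^2=t(x^*x)t^*$.
Then $Z(x,y)$ depends only on the nonzero Hermitian matrix $x^*x-y^*y$.
By the spectral theorem, we may take $x$ and $y$ to be orthogonal over $\F$.
Normalize the pair to have unit norm, and normalize the first nonzero coordinate of each vector to be positive.
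The pairs with both vectors nonzero then form a family of dimension $2d-(m+1)-2m-1$.
The others form a family of dimension $d-m-1$, which is no larger.
\end{proof}

For the lower bounds, we construct a collision that survives every small perturbation of the templates.
Define the $(2m+1)$-dimensional space
\[
\mathfrak p:=\{(A+\lambda I,B+\lambda I):A,B\in\g,\ \lambda\in\R\},
\]
and call $\lambda$ the \textbf{scalar part} of such a pair.
For $k\in\Gamma$, we have
\[
L(x,ky)=\{\alpha x-k\beta y:(\alpha,\beta)\in\mathfrak p\}.
\]
Consider the pairs $(x,y)\in C\times C$ of points with trivial stabilizers such that, for every $k\in\Gamma$ and every nonzero $(\alpha,\beta)\in\mathfrak p$, the vector $\alpha x-k\beta y$ is nonzero and, if $m\geq1$, lies outside $\Fix(G^\circ)$.
We call the interior points of this set \textbf{admissible}.

Admissible pairs are dense in $C\times C$.
This is clear for finite groups, and for scalar groups, every $\F$-independent pair is admissible.
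Under the rank hypothesis, every nonzero $A\in\g$ has rank at least $50m$, since $\rank A=\rank(e^{\theta A}-I)$ for small $\theta\neq0$.
Each choice of $k$ and $(\alpha,\beta)$ therefore excludes a subspace of codimension at least $50m$, while up to scale, these choices form a family of dimension $3m$.

For an admissible pair, define
\begin{align*}
T_k&:=C\cap U_x\cap U_{ky}\cap(x-ky)^\perp,\\
K(x,y)&:=\{k\in\Gamma:T_k\neq\varnothing\},\\
D(x,y)&:=\{(x',y')\in\R^d\times\R^d:x'-ky'\in L(x,ky)\text{ for all }k\in K(x,y)\}.
\end{align*}
The templates in $T_k$ fail to distinguish $x$ from $y$, and $D(x,y)$ consists of the infinitesimal motions of the pair that none of these templates detect.
The following plays the role that Terracini's lemma plays for secant varieties.

\begin{lemma}
\label{lem.criterion}
Let $(x,y)$ be admissible.
\begin{itemize}
\item[(a)]
$\nu(G)\geq2d+1-\dim D(x,y)$.
\item[(b)]
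If $(x',y')\in D(x,y)$, then $x'-ky'\in L(x,ky)$ for every $k$ in every connected component of $\Gamma$ that meets $K(x,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
By stability, $T_k$ is relatively open in $L(x,ky)^\perp$.
Near a template $t\in T_k$, the function $(x,y,t)\mapsto h_x(t)-h_y(t)$ is smooth, and its gradient in $(x,y)$ is $(t,-k^{-1}t)$.
The orthogonal complement of all these gradients is $D(x,y)$.
We may therefore choose $n:=2d-\dim D(x,y)$ such templates with linearly independent gradients.
By the implicit function theorem, every nearby $n$-tuple of templates fails to distinguish some pair near $(x,y)$.
That pair lies in $C\times C$ and in different $\Gamma$-orbits, hence in different $G$-orbits.
An open set of $n$-tuples is thus noninjective, which proves~(a).

For~(b), the subspace $L(x,ky)$ has constant dimension, and so it depends analytically on $k$.
Together with stability, this shows that $K(x,y)$ is open in $\Gamma$.
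The projection of $x'-ky'$ onto $L(x,ky)^\perp$ is an analytic function of $k$ that vanishes on this open set.
\end{proof}

To make $D(x,y)$ small, we need many different alignments $k$ to occur for a single pair.
We obtain them by taking $x$ and $y$ close to $z$ and placing templates near the walls.
We say that $v\in\R^d$ \textbf{crosses} $s\in S$ if some $t\in F_s\cap C$ satisfies
\begin{equation}
\label{eq.cross}
\langle t,v\rangle<0<\langle t,sv\rangle.
\end{equation}
If both inequalities are reversed, then $s^{-1}t$ shows that $v$ crosses $s^{-1}$.

\begin{lemma}
\label{lem.collision}
Suppose that $v$ crosses each of $s_1,\ldots,s_r$ with $r\geq1$, or that $r=0$ and $v\neq0$ is orthogonal to $z$ and $\g z$.
Then there is a nonempty open set of admissible pairs for which $K(x,y)$ meets each of $\Gamma^\circ,\Gamma^\circ s_1,\ldots,\Gamma^\circ s_r$.
\end{lemma}

\begin{proof}
We show that each requirement holds for all sufficiently small $\epsilon>0$ and all admissible $(x,y)$ in some neighborhood of $(z,z+\epsilon v)$.

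Let $t_0$ satisfy~\eqref{eq.cross} for $s=s_i$, and let $b_1$ and $b_2$ be the branches at $(z,t_0)$ through the peaks $z$ and $sz$.
Near $(z,t_0)$, moving the first argument in the direction $v$ strictly decreases $b_1$ and strictly increases $b_2$.
The function $b_1(z,\cdot)-b_2(z,\cdot)$ vanishes at $t_0$ with gradient $z-sz\neq0$, and so it has opposite signs at the ends of a short segment $J\subseteq C$ through $t_0$.
For $(x,y)$ as above, the function $b_1(x,\cdot)-b_2(y,\cdot)$ still changes sign on $J$.
At a zero $t$, we have
\[
b_2(x,t)<b_2(y,t)=b_1(x,t)
\qquad\text{and}\qquad
b_1(y,t)<b_1(x,t)=b_2(y,t).
\]
Hence $t$ has unique nondegenerate peaks $g_1x$ and $g_2y$ of equal height, with $g_1$ near $I$ and $g_2$ near $s$.
The template $g_1^{-1}t$ shows that $g_1^{-1}g_2\in K(x,y)\cap\Gamma^\circ s$.

For the identity component, note that $\langle\cdot,v\rangle$ takes both signs on the convex set $C\cap U_z$.
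Indeed, for small $\delta>0$, we may use $t_0+\delta z$ and $s^{-1}t_0+\delta z$ if $r\ge1$, and $z\pm\delta v$ if $r=0$.
Join these two points by a segment $J$.
For $x$ and $y$ near $z$, every $t\in J$ has unique nondegenerate peaks $g_1x$ and $g_2y$ with $g_1$ and $g_2$ near $I$.
Since $h_{z+\epsilon v}(t)-h_z(t)=\epsilon\langle t,v\rangle+o(\epsilon)$, the function $h_y-h_x$ changes sign on $J$, and we conclude as before.
\end{proof}

Crossing a wall costs only one linear constraint on $v$, provided the corresponding group element is far enough from being a reflection:

\begin{lemma}
\label{lem.direction}
Suppose $d\geq2m+3$, and let $s_1,\ldots,s_r\in S$ satisfy $\rank(s_i-I)\geq2m+2$.
Suppose there is a vector $v$ such that, for every $i$, the hyperplane $v^\perp$ meets $F_{s_i}\cap C$ and $v\notin L(z,s_iz)$.
Then a single vector crosses $s_i$ or $s_i^{-1}$ for every $i$.
\end{lemma}

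\begin{proof}
The hypothesis says that $\langle\cdot,v\rangle$ takes both signs on a relative ball in each $F_{s_i}\cap C$, and so it persists under small perturbations of $v$.
We may therefore assume that
\begin{equation}
\label{eq.not proportional}
s_iv-\mu v\notin L(z,s_iz)
\qquad\text{for all $i$ and all }\mu\geq0.
\end{equation}
Indeed, $\dim L(z,s_iz)\leq2m+1$, and so $\mu=1$ excludes a proper subspace.
For the other values of $\mu$, the matrix $s_i-\mu I$ is invertible, and together they exclude a set of dimension at most $2m+2<d$.

On $L(z,s_iz)^\perp$, the nonzero functional $\langle\cdot,v\rangle$ vanishes at a point of the relatively open set $F_{s_i}\cap C$.
By~\eqref{eq.not proportional}, the functional $\langle\cdot,s_iv\rangle$ is either independent of it or a negative multiple of it.
In both cases, the two have strictly opposite signs at a nearby point.
\end{proof}

\section{Proof of Theorem~\ref{thm.finite}}
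\label{sec.finite}

Here $m=0$ and $L(x,y)=\R(x-y)$.
We start with the exceptional groups.

\begin{proof}[Proof of Theorem~\ref{thm.finite}(a)]
For $\{\pm I\}$, it is shown in~\cite{BCE} that $2d-1$ generic templates suffice and that no smaller list does.
Now let $G$ be the planar rotation group of order $q\geq3$, so that $h_x(t)>0$ for nonzero $x$ and $t$.
An injective bank with two templates would, after normalization, give a continuous injection of the circle $S^1/G$ into a quarter circle.
Hence $\nu(G)\geq3$.

Conversely, take $x$ and $y$ in different orbits, and consider $h_x-h_y$ on $S^1/G$.
If one orbit is a nonnegative multiple of the other, there are no zeros.
Otherwise, the corner of $h_x$ and the corner of $h_y$ divide $S^1/G$ into two arcs of length less than $\pi$.
On each closed arc, $h_x-h_y$ is the restriction of a nonzero linear functional, and so it vanishes at most once.
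Thus any three nonzero templates with distinct directions in $S^1/G$ separate all orbits.
\end{proof}

If $\Gamma$ is trivial, then the bank is linear on the open set $C$, and so at least $d$ templates are needed.
If $\Gamma$ is nontrivial and $d\leq2$, then $\Gamma$ is a planar rotation group.
In this case, and also if $\Gamma=\{\pm I\}$, the only fixed point of $\Gamma$ is the origin, which forces $C=\R^d$ and $G=\Gamma$.
\textbf{For the rest of this section, we may therefore assume that $d\geq3$ and that $\Gamma$ is neither trivial nor $\{\pm I\}$.}

\begin{lemma}
\label{lem.many}
There is a nonempty open set of admissible pairs for which $K:=K(x,y)$ has the following properties: $I\in K$, $\Fix(K)=\Fix(\Gamma)$, and if $\Fix(\Gamma)=0$, then $|K|\geq3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.walls}, we may choose $s_1,\ldots,s_r\in S$, each strictly decreasing the common fixed subspace, until this subspace is $\Fix(\Gamma)$.
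Since $s_1$ is not a reflection, it lowers the dimension by at least $2$, and so $r\leq d-1$.
If $r=1$ and $S$ has a member other than $s_1^{\pm1}$, append it to the list.
We still have $r\leq d-1$.

The hyperplanes $(z-s_iz)^\perp$ are distinct, because no three points of an orbit are collinear.
Choose $p_i\in F_{s_i}\cap C$ on none of the other hyperplanes, and choose $v\neq0$ orthogonal to $p_1,\ldots,p_r$.
If $r\geq2$, then $v$ is not parallel to any $z-s_iz$.
If $r=1$, we can arrange the same, since $d\geq3$.
Lemmas~\ref{lem.direction} and~\ref{lem.collision} now give an open set of pairs for which $K$ contains $I$ and one of $s_i^{\pm1}$ for each $i$.
This proves the lemma unless $r=1$ and $\Fix(\Gamma)=0$.

In the remaining case, $S=\{s,s^{-1}\}$ and $C=\R^d$.
The element $s$ generates $\Gamma$ and fixes no nonzero vector, and $s\neq s^{-1}$ because $\Gamma\neq\{\pm I\}$.
The polyhedral cone $\overline{U_z}$ has only two facets, and so its lineality space
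\[
E=\{t:\langle t,gz\rangle\text{ does not depend on }g\in\Gamma\}
\]
has dimension at least $d-2\geq1$.
This subspace is $\Gamma$-invariant, and $F_s+E=F_s$.
Take a nonzero $v\in E$ and put $\tau:=sv-v\in E$, so that $\langle\tau,v\rangle<0<\langle\tau,sv\rangle$.
Adding large positive and negative multiples of $\tau$ to a point of $F_s$ shows that $v$ crosses both $s$ and $s^{-1}$.
Lemma~\ref{lem.collision} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.finite}(b)]
For $k\in\Gamma$ with $I-k$ invertible, put
\[
w_k:=(I-k)^{-1}(x-ky)=y+(I-k)^{-1}(x-y).
\]
Choose $(x,y)$ in the open set of Lemma~\ref{lem.many} such that
\begin{itemize}
\item[(i)]
$x-ky$ is outside the range of $I-k$ whenever $I-k$ is singular, and
\item[(ii)]
the vectors $w_k$ have trivial stabilizers and are pairwise linearly independent.
\end{itemize}
Each of these finitely many conditions fails only on a proper algebraic subset.
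For the independence, first choose $x-y$ so that $w_k-w_{k'}\neq0$, and then vary $y$.

Since $I\in K$, every member of $D(x,y)$ is the sum of a multiple of $(x,y)$ and a pair $(u,u)$ with
\[
(I-k)u\in\R(x-ky)
\qquad\text{for all }k\in K.
\]
If $I-k$ is singular, then this forces $ku=u$ by~(i).
Otherwise, it forces $u\in\R w_k$.
When only the first case occurs, we get $u\in\Fix(K)=\Fix(\Gamma)$.
When the second case occurs for some $k$, we have $\Fix(\Gamma)=0$.
Then $K$ has another nonidentity member, and (ii) gives $u=0$.
Hence $\dim D(x,y)\leq1+\dim\Fix(\Gamma)$, and Lemma~\ref{lem.criterion}(a) matches the upper bound in Lemma~\ref{lem.upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm.infinite}}
\label{sec.infinite}

Here $\Gamma=G$, $C=\R^d$ and $m\geq1$.
We first study the constraints that come from the identity component.
For an admissible pair, let
\[
D^\circ(x,y):=\{(x',y'):x'-ky'\in L(x,ky)\text{ for all }k\in G^\circ\}.
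\]
Each $(x',y')\in D^\circ(x,y)$ determines a unique smooth map $(\alpha,\beta)\colon G^\circ\to\mathfrak p$ such that
\begin{equation}
\label{eq.main}
x'-\alpha(k)x=k\big(y'-\beta(k)y\big)
\qquad\text{for all }k\in G^\circ.
\end{equation}
We write $\lambda(k)$ for its scalar part.
We call $(x',y')$ \textbf{trivial} if it has the form $(\alpha_0x+u,\beta_0y+u)$ with $(\alpha_0,\beta_0)\in\mathfrak p$ and $u\in\Fix(G^\circ)$.

\begin{lemma}
\label{lem.constant}
If $\alpha$ is constant, then $(x',y')$ is trivial.
\end{lemma}

\begin{proof}
After subtracting $(\alpha(I)x,\beta(I)y)$, we have $\alpha=0$, $\beta(k)\in\g$ and $x'=y'=:u$.
Then \eqref{eq.main} gives $u-k^{-1}u\in\g y$.
The span $Y$ of the vectors $u-k^{-1}u$ is thus a $G^\circ$-invariant subspace of $\g y$, and in particular, $Y\perp y$.
If $By\in Y$ with $B\in\g$, then $B^2y\in Y$, and so $\|By\|^2=-\langle B^2y,y\rangle=0$.
Hence $Y=0$ and $u\in\Fix(G^\circ)$.
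\end{proof}

\subsection{Scalar summands}

A \textbf{scalar summand} is an isotypic component $U\cong\F^M$ of the action of $G^\circ$, with $\F\in\{\mathbb{C},\mathbb{H}\}$, $M\geq2$ and $\dim_\R\F=m+1$, on which $G^\circ$ acts as the full group of unit scalars.
Restriction to $U$ identifies $\g+\R I$ with $\F$, and the scalar part becomes the real part.
If the projections of $x$ and $y$ onto $U$ are $\F$-independent, we choose left $\F$-linear functionals $\ell_x$ and $\ell_y$ dual to them, and we extend these by zero on $U^\perp$.

\begin{lemma}
\label{lem.scalar}
Let $U$ be a scalar summand, let $(x,y)$ be admissible with $\F$-independent projections onto $U$, and let $(x',y')\in D^\circ(x,y)$.
\begin{itemize}
\item[(a)]
If $\ell_y(x')=0$, then $(x',y')$ is trivial.
\item[(b)]
If $U=\R^d$, then $x'\in\F x+\F y$.
\item[(c)]
If $U\neq\R^d$ and $(x,y)$ avoids a certain proper subspace that depends only on $G$ and $U$, then $(x',y')$ is trivial.
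\end{itemize}
\end{lemma}

\begin{proof}
Put $a:=\ell_x(y')$ and $b:=\ell_y(x')$.
Applying the two functionals to~\eqref{eq.main} gives the following identities in $\F$, where $k$ stands for the scalar by which it acts on $U$:
\[
\alpha(k)=\ell_x(x')-ka,
\qquad
\beta(k)=\ell_y(y')-\overline kb.
\]
The real parts agree for every unit scalar $k$, and so $b=\overline a$.
Part~(a) now follows from Lemma~\ref{lem.constant}.
For~(b), any $\F$-linear functional $\ell$ that vanishes at $x$ and $y$ satisfies $\ell(x')=k\ell(y')$ for all $k$, and so $\ell(x')=0$.

For~(c), suppose $a\neq0$, and scale $(x',y')$ so that $|a|=1$.
Let $A\in\g$ act on $U$ as $i$, and let $k_0\in G^\circ$ act on $U$ as $\overline a$.
For $k=e^{\theta A}k_0$, equation~\eqref{eq.main} takes the form
\[
c_0+(\cos\theta)x+(\sin\theta)Ax
=e^{\theta A}\big(c_1+(\cos\theta)c_2+(\sin\theta)c_3\big)
\]
with constant vectors $c_j$.
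Suppose $A$ has an eigenvalue $iw$ with $w>0$ and $w\neq1$, and project onto the corresponding eigenspace in $\mathbb{C}^d$.
The right-hand side involves only the frequencies $w-1$, $w$ and $w+1$.
On the left, the coefficient of $e^{-i\theta}$ is $\frac{1-w}{2}$ times the projection of $x$.
This projection must therefore vanish, which confines $(x,y)$ to a proper subspace.

If there is no such eigenvalue, then $U^\perp=\Fix(G^\circ)$.
(For $\F=\mathbb{H}$, every complex irreducible representation of $\mathfrak{su}(2)$ of dimension at least $3$ contributes some $w\geq2$.)
Projecting~\eqref{eq.main} onto $U^\perp$ shows that $\lambda(k)$ times the projection of $x-y$ is constant.
Since $a\neq0$, the function $\lambda$ is not constant, and so $x-y\in U$.
This again confines $(x,y)$ to a proper subspace.
\end{proof}

\subsection{Rigidity}

The next lemma is the reason that phase retrieval is the only exception.
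The idea is to differentiate~\eqref{eq.main} with respect to $x$.
This produces identities between matrices in $\g$ that hold up to errors of low rank, and the rank hypothesis leaves little room for such errors.

\begin{lemma}
\label{lem.rigid}
Assume the rank hypothesis of Theorem~\ref{thm.infinite}(b), and suppose $G^\circ$ is not a scalar group.
Then every nonempty open set of admissible pairs contains a pair for which all members of $D^\circ(x,y)$ are trivial.
\end{lemma}

\begin{proof}
Suppose that some open set contains no such pair.
We will show that there is a scalar summand.
Since $G^\circ$ is not a scalar group, this contradicts Lemma~\ref{lem.scalar}(c).

The space $D^\circ(x,y)$ is the kernel of the positive semidefinite quadratic form
\[
(x',y')\mapsto\int_{G^\circ}\operatorname{dist}\big(x'-ky',L(x,ky)\big)^2\,dk,
\]
which depends smoothly on $(x,y)$.
Shrink the open set so that this form has constant rank, and choose a smooth local section $(x',y')$ of its kernel that is nontrivial at some base point.
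Then $\alpha$ and $\beta$ are smooth functions of $(k,x,y)$.
At the base point, $\alpha$ is not constant in $k$, by Lemma~\ref{lem.constant}.

We make two normalizations.
Replacing $(y,y')$ by $(k_0y,k_0y')$ replaces $\alpha(k)$ by $\alpha(kk_0)$.
We may thus assume that, at the base point, $\alpha$ has nonzero differential at $k=I$, and that the same holds for $\lambda$ unless $\lambda$ is constant.
Next, subtracting the section $(\alpha(I)x,\beta(I)y)$ makes $\alpha(I)=\beta(I)=0$ for all $(x,y)$.

Now differentiate~\eqref{eq.main} at the base point by moving $x$ in the direction $\xi\in\R^d$.
Denoting this derivative by a dot, we get
\begin{equation}
\label{eq.dot}
\dot x'-\alpha(k)\xi-k\dot y'=\dot\alpha(k)x-k\dot\beta(k)y.
\end{equation}
Here $(\dot\alpha(k),\dot\beta(k))\in\mathfrak p$ depends linearly on $\xi$ and vanishes at $k=I$.
Requiring one of its partial derivatives in $k$ to vanish at $I$ imposes at most $2m+1$ linear conditions on $\xi$.
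Put $\sigma:=6m+3$, and note that $2\sigma<50m$.

\medskip
\textit{Case 1: $\lambda$ is constant at the base point.}
Then $\lambda=0$, and $\alpha$ takes values in $\g$.
Choose $A\in\g$ such that $B:=\frac{d}{d\theta}\alpha(e^{\theta A})|_{\theta=0}\neq0$, and put $k=e^{\eta B}e^{\theta A}$.
For $\xi$ in a subspace of codimension at most $\sigma$, the derivatives $\partial_\theta$, $\partial_\eta$ and $\partial_\eta\partial_\theta$ of $(\dot\alpha,\dot\beta)$ vanish at the origin.
For such $\xi$, applying $\partial_\theta$ and $\partial_\eta\partial_\theta$ to~\eqref{eq.dot} gives
\[
B\xi=-A\dot y',
\qquad
B'\xi=-BA\dot y',
\]
where $B':=\partial_\eta\partial_\theta\alpha\in\g$.
Hence $B^2\xi=B'\xi$, and the inner product with $\xi$ gives $B\xi=0$.
Thus $\rank B\leq\sigma$, which contradicts the rank hypothesis.

\medskip
\textit{Case 2: $\lambda$ is not constant at the base point.}
The matrices $A\in\g$ whose one-parameter group is dense in a maximal torus form a dense set, and so we may choose one along which $\lambda$ has nonzero derivative.
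Let $\alpha_j=A_j+\lambda_jI$, with $A_j\in\g$, be the $j$th derivative of $\alpha(e^{\theta A})$ at $\theta=0$.
Then $\lambda_1\neq0$.
For $\xi$ in a subspace $X$ of codimension at most $\sigma$, the first three derivatives of $(\dot\alpha,\dot\beta)(e^{\theta A})$ vanish at $\theta=0$, and so \eqref{eq.dot} gives $\alpha_j\xi=-A^j\dot y'$ for $j=1,2,3$.
It follows that the matrices
\[
N_j:=A\alpha_j-\alpha_{j+1},
\qquad j=1,2,
\]
vanish on $X$.
Observe that
\[
N_j-N_j^\top=[A,A_j]+2\lambda_jA-2A_{j+1}
\]
belongs to $\g$ and has rank at most $2\sigma$.
It is therefore zero, which gives
\[
A_2=\tfrac12[A,A_1]+\lambda_1A,
\qquad
2N_j=AA_j+A_jA-2\lambda_{j+1}I.
\]
Since $[A,N_1]=\frac12(A^2A_1-A_1A^2)$, substituting the first formula into the second with $j=2$ yields
\[
2(\lambda_1A^2-\lambda_3I)=(2N_2-AN_1)+N_1A.
\]
The first term on the right vanishes on $X$, and the second has rank at most $\sigma$.
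Consequently, $A^2$ has an eigenspace $E$ of codimension at most $2\sigma$.

By our choice of $A$, distinct weights of the maximal torus take distinct values at $A$.
Hence $E$ is the real weight space of a single pair of weights $\pm\omega$.
Any member of the Lie algebra of the torus that is annihilated by $\omega$ vanishes on $E$, and so it has rank at most $2\sigma$ and must be zero.
Thus $\omega\neq0$ and the maximal torus is a circle, meaning $\g\cong\R$ or $\g\cong\mathfrak{su}(2)$.

If $\g\cong\R$, then $\dim E\geq50-18$, and $E$ is a scalar summand with $\F=\mathbb{C}$.
If $\g\cong\mathfrak{su}(2)$, then $2\sigma=42$ and $d\geq150$.
Decompose $\mathbb{C}^d$ into irreducible representations.
Each has simple weights, and so each summand of dimension other than $2$ has at least a third of its weights outside $\{\pm\omega\}$.
These summands therefore have total dimension at most $126$.
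The two-dimensional summands then have total dimension at least $24$, and they complexify a scalar summand with $\F=\mathbb{H}$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm.infinite}(a)]
Lemma~\ref{lem.collision} with $r=0$ gives an $\F$-independent pair with $K(x,y)$ nonempty.
By Lemma~\ref{lem.criterion}(b), we have $D(x,y)\subseteq D^\circ(x,y)$, and Lemma~\ref{lem.scalar}(a) bounds the dimension of this space by $(2m+1)+(m+1)$.
Lemma~\ref{lem.criterion}(a) then matches the upper bound in Lemma~\ref{lem.upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.infinite}(b)]
By Lemmas~\ref{lem.upper} and~\ref{lem.criterion}(a), it suffices to find an admissible pair with
\begin{equation}
\label{eq.goal}
\dim D(x,y)\leq2m+1+\dim\Fix(G).
\end{equation}
If $G$ is connected, put $r=0$.
Otherwise, use Lemma~\ref{lem.walls} to choose $s_1\in S\setminus G^\circ$, followed by at most $\dim\Fix(G^\circ)\leq d-50m$ further members of $S$, so that
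\[
\Fix(G^\circ)\cap\Fix(\{s_1,\ldots,s_r\})=\Fix(G).
\]
Pick a point in each wall $F_{s_i}$.
The orthogonal complement of these points has dimension at least $50m-1>2m+1$, and so it contains a vector outside every $L(z,s_iz)$.
Hence Lemma~\ref{lem.direction} applies.
In either case, after replacing some of the $s_i$ by their inverses, Lemma~\ref{lem.collision} gives a nonempty open set $O$ of admissible pairs for which $K(x,y)$ meets $G^\circ$ and each $G^\circ s_i$.
On this set, $D(x,y)\subseteq D^\circ(x,y)$.

Suppose $G^\circ$ is not a scalar group, and choose a pair in $O$ by Lemma~\ref{lem.rigid}.
Every member of $D(x,y)$ is then trivial, and the pairs $(\alpha_0x,\beta_0y)$ with $(\alpha_0,\beta_0)\in\mathfrak p$ belong to $D(x,y)$.
It remains to consider $(u,u)\in D(x,y)$ with $u\in\Fix(G^\circ)$.
By Lemma~\ref{lem.criterion}(b), the vector $u-s_iu$ lies in $L(x,s_iy)$.
It also lies in $\Fix(G^\circ)$, and so it is zero by admissibility.
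Thus $u\in\Fix(G)$, which proves~\eqref{eq.goal}.

Finally, suppose $G^\circ$ is a scalar group.
Then $G$ is disconnected, $\Fix(G^\circ)=0$, and the rank hypothesis gives $M\geq3$.
Since $y$ has trivial stabilizer and $s_1\notin G^\circ$, we have $s_1y\notin\F y$.
We may therefore choose $(x,y)\in O$ such that $x$, $y$ and $s_1y$ are $\F$-independent.
If $(x',y')\in D(x,y)$, then Lemma~\ref{lem.criterion}(b) gives both $(x',y')\in D^\circ(x,y)$ and $(x',s_1y')\in D^\circ(x,s_1y)$.
Two applications of Lemma~\ref{lem.scalar}(b) yield
\[
x'\in(\F x+\F y)\cap(\F x+\F s_1y)=\F x.
\]
By Lemma~\ref{lem.scalar}(a), the pair $(x',y')$ is trivial, and \eqref{eq.goal} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCE}
R.~Balan, P.~Casazza, D.~Edidin,
On signal reconstruction without phase,
Appl.\ Comput.\ Harmon.\ Anal.\ 20 (2006) 345--356.

\bibitem{BT}
R.~Balan, E.~Tsoukanis,
$G$-invariant representations using coorbits: Bi-Lipschitz properties,
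arXiv:2308.11784.

\bibitem{BCR}
J.~Bochnak, M.~Coste, M.-F.~Roy,
Real Algebraic Geometry,
Springer, 1998.

\bibitem{BtD}
T.~Br\"ocker, T.~tom Dieck,
Representations of Compact Lie Groups,
Springer, 1985.

\bibitem{CIMP}
J.~Cahill, J.~W.~Iverson, D.~G.~Mixon, D.~Packer,
Group-invariant max filtering,
arXiv:2205.14039.

\bibitem{CEHV}
A.~Conca, D.~Edidin, M.~Hering, C.~Vinzant,
An algebraic characterization of injectivity in phase retrieval,
Appl.\ Comput.\ Harmon.\ Anal.\ 38 (2015) 346--356.

\bibitem{Dufresne}
E.~Dufresne,
Separating invariants and finite reflection groups,
Adv.\ Math.\ 221 (2009) 1979--1989.

\bibitem{DG}
N.~Dym, S.~J.~Gortler,
Low dimensional invariant embeddings for universal geometric learning,
arXiv:2205.02956.

\bibitem{IT}
J.~Itoh, M.~Tanaka,
The dimension of a cut locus on a smooth Riemannian manifold,
Tohoku Math.\ J.\ 50 (1998) 571--575.

\bibitem{Kane}
R.~Kane,
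Reflection Groups and Invariant Theory,
Springer, 2001.

\bibitem{MP}
D.~G.~Mixon, D.~Packer,
Max filtering with reflection groups,
arXiv:2212.05104.

\bibitem{MQ}
D.~G.~Mixon, Y.~Qaddura,
Injectivity, stability, and positive definiteness of max filtering,
arXiv:2212.11156.

\bibitem{Q}
Y.~Qaddura,
A max filtering local stability theorem with application to weighted phase retrieval and cryo-EM,
arXiv:2403.14042.

\bibitem{Vinzant}
C.~Vinzant,
A small frame and a certificate of its injectivity,
SampTA (2015) 197--200.

\end{thebibliography}

\end{document}
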